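# The Exact Rank of Coupled Linear Quantile Regression: A Converse to the Li–Duan Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** If linear quantile regressions are fitted to a nonlinear $d$-index model whose covariates satisfy the linearity condition, the matrix of population slopes has rank at most $d$. We determine exactly what convex linear fits can identify. For any response and any nondegenerate sub-Gaussian covariates, there is a smallest subspace $\mathcal S$, of dimension $r$, to which every such fit can be restricted without loss. We prove that smoothed quantile regression, with a ridge penalty and a quadratic penalty coupling neighboring levels, has population slopes that span $\mathcal S$. This holds for almost every choice of levels and tuning constants, given at least $r(r+1)/2$ levels. Without coupling, the conclusion fails. In an index model with a fixed link and the linearity condition, one convex program estimates $\mathcal S$ and $r$ consistently from $n\gg s\log p$ observations, when $s$ of the $p$ well-conditioned covariates are relevant. Two further results concern normal covariates. If $\mathcal S$ is the whole index space, $p=o(n)$, and the conditional density is smooth with finite information, a reduced-rank step approaches the Cramér–Rao bound for a known link as levels are added. If $\mathcal S$ is smaller, polynomials of degree $D\le n$ cannot detect the remaining directions, drawn from an $s$-sparse prior, when $n\ll\min(p,s^2/D)$.

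**Key words and phrases:** Check function; Convex loss; Exhaustiveness; Multi-index model; Quantile regression; Reduced-rank regression; Sufficient dimension reduction.

## 1. Introduction

Linear quantile regression (Koenker and Bassett; 1978) is usually fitted at several levels, and many methods let these levels share information. Zou and Yuan (2008) impose a common slope, Jiang et al. (2013) penalize differences between neighboring slopes, and Yang and He (2012) link the slopes through a prior. Lian et al. (2019) constrain the rank of the slope matrix $B=(\beta_{\tau_1},\ldots,\beta_{\tau_K})$. In each case, the purpose of sharing is to reduce variance.

Lian et al. (2019) also give a reason for low rank that does not require linear conditional quantiles. Suppose that

$$Y=f(U,\epsilon),\qquad U=\alpha^{\rm T}X\in\mathbb R^d,\tag{1.1}$$

where $\epsilon$ is independent of $X\in\mathbb R^p$. Suppose also that the linearity condition holds, meaning that $E(X\mid U)$ is linear in $U$. Then the population slopes lie in ${\rm span}(\alpha)$ whatever the link $f$, so ${\rm rank}(B)\le d$. This is a multi-index form of the theorem of Li and Duan (1989). The same inclusion underlies principal support vector machines (Li et al.; 2011; Shin et al.; 2017) and principal quantile regression (Wang et al.; 2018).

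An inclusion does not say which directions are present or what the rank counts. Lian et al. (2019) leave open both the interpretation of their factors and the case of diverging $p$.

Three examples with $X\sim N(0,I_p)$ and orthonormal $\alpha$ show the difficulty. First, if $Y=U_1^2+\epsilon$ with normal $\epsilon$, every slope is zero by symmetry. Second, if $Y=U_1+U_1U_2+\epsilon$, then $Y-U_1$ is even in $X$. Every slope therefore equals the first column of $\alpha$, and the rank is one although $d=2$. Third, let $Y$ be binary, with

$${\rm pr}(Y=1\mid X)=\frac12+\frac1{2d}\sum_{j=1}^d{\rm sgn}(U_1\cdots U_j).\tag{1.2}$$

Sliced inverse regression (SIR; Li; 1991) finds only $U_1$, and $U_d$ enters only through an interaction of order $d$. Our results show that coupled linear quantile regressions recover every index in the second and third examples, while no convex linear fit does so in the first.

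The main result, Theorem 1, is an exact converse to the inclusion. It assumes sub-Gaussian covariates and nothing about the response. Once neighboring levels are coupled by a quadratic penalty, the slopes of a smoothed, ridge-penalized quantile regression span everything that convex linear fits can identify, for almost every tuning with enough levels. Theorem 2 gives a direction that is found in this way but is missed by every convex fit with a single linear predictor. Thus, sharing information across levels can enlarge the identified subspace.

Theorem 3 gives estimation rates and rank consistency in index models with diverging $p$. Theorems 4 and 5 assume normal covariates. The former shows that a reduced-rank step approaches full efficiency when all indices are identified. The latter shows that the unidentified indices are also invisible to low-degree polynomials over a range of sample sizes.

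The closest earlier work concerns Gaussian multi-index models. Following the staircase functions of Abbe et al. (2022), Troiani et al. (2025), Damian et al. (2025) and Diakonikolas et al. (2025) recover directions sequentially, conditioning at each stage on those already found. Latourelle-Vigeant and Misiakiewicz (2026) give a related harmonic analysis. For normal covariates, our subspace is the part of that hierarchy reached by first-moment steps, so the subspace itself is not new in that case. To our knowledge, it was not known that this subspace is exactly the range of convex linear fitting, or that one fit chosen without knowledge of the link attains it.

Fourier methods (Zhu and Zeng; 2006) and local quantile regression (Kong and Xia; 2014) can recover the whole index space for fixed $p$, but they are not convex linear fits. Sparse SIR (Lin et al.; 2019) allows $p>n$, but estimates only the first stage of the hierarchy. The efficient estimator of Ma and Zhu (2013) allows more general covariates than our Theorem 4, but estimates a conditional density and its derivative.

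Section 2 defines the subspace and the estimators, Section 3 states their properties, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Methods

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. We take $EX=0$ without loss of generality, and assume that $\Sigma={\rm var}(X)$ is positive definite. Write $\|\beta\|_\Sigma^2=\beta^{\rm T}\Sigma\beta$.

### 2.1 Convex linear fits and stable subspaces

A *convex linear fit* minimizes a finite risk

$$R(a,B)=E\,\ell(Y,a,B^{\rm T}X),\tag{2.1}$$

where $\ell$ is convex in its last argument and $a$ is a vector of intercepts. The fit is *scalar* if $B$ has one column. Least squares, quantile regression at one level, composite quantile regression and support vector machines are scalar fits. They remain so if we transform $Y$ or add the penalty $\|\beta\|_\Sigma^2$.

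For a subspace $S$, let $X_S=(v^{\rm T}X)_{v\in S}$. Call $S$ *stable* if

$$\Sigma^{-1}E(X\mid Y,X_S)\in S\quad\text{almost surely.}$$

The span of a random vector means the smallest subspace that contains it almost surely. Define

$$S_0=\{0\},\qquad S_{j+1}=S_j+{\rm span}\{\Sigma^{-1}E(X\mid Y,X_{S_j})\}.\tag{2.2}$$

Let $\mathcal S$ be the subspace at which this sequence stops, and let $r=\dim\mathcal S$. The first stage $S_1$ is the SIR space.

In the first example of Section 1, $r=0$. In the second, $E(UY)=(1,0)^{\rm T}$ and $E(U_2U_1Y)=1$, so $r=2$. In (1.2), stage $j$ adds the $j$th index, so $r=d$.

### 2.2 Coupled multiple linear quantile regression

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Fix any $h>0$, which does not shrink with $n$. Let $\rho_\tau$ be the check function convolved with the $N(0,h^2)$ density, as in Fernandes et al. (2021). Its first two derivatives are

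$$\psi_\tau(t)=\tau-\Phi(-t/h),\qquad \psi'(t)=\phi(t/h)/h.$$

Take levels $\tau_k\in(0,1)$, weights $w_k>0$ and a positive definite $K\times K$ matrix $\Omega$. From now on, $(a,B)$ denotes the minimizer of

$$\sum_{k=1}^Kw_kE\{\rho_{\tau_k}(Y-a_k-X^{\rm T}\beta_k)-\rho_{\tau_k}(Y)\}+\tfrac12{\rm tr}(\Sigma B\Omega B^{\rm T}).\tag{2.3}$$

This is a convex linear fit, because the trace equals $E(X^{\rm T}B\Omega B^{\rm T}X)$. We call it a *chain* if

$${\rm tr}(\Sigma B\Omega B^{\rm T})=\sum_{k=1}^K\lambda_k\|\beta_k\|_\Sigma^2+\sum_{k=2}^K\mu_k\|\beta_k-\beta_{k-1}\|_\Sigma^2.\tag{2.4}$$

The *tuning* of a chain is $(\tau,w,\lambda,\mu)\in(0,1)^K\times(0,\infty)^{3K-1}$. Setting $\mu=0$ would give a smoothed form of principal quantile regression.

Let $\bar X$ and $\widehat\Sigma$ be the sample mean and covariance, the latter with divisor $n$. Let $\|B\|_{2,1}$ be the sum of the Euclidean norms of the rows of $B$. The estimator $(\widehat a,\widehat B)$ is any minimizer of

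$$\frac1n\sum_{i=1}^n\sum_{k=1}^Kw_k\rho_{\tau_k}(Y_i-a_k-X_i^{\rm T}\beta_k)+\tfrac12{\rm tr}(\widehat\Sigma B\Omega B^{\rm T})+\eta\|B\|_{2,1}.\tag{2.5}$$

We take $\eta=0$ unless sparsity is assumed.

### 2.3 The reduced-rank step

Let $\widehat e_{ik}=Y_i-\widehat a_k-X_i^{\rm T}\widehat\beta_k$, and define

$$\widehat\xi_i=\Omega\widehat B^{\rm T}(X_i-\bar X)-\{w_k\psi_{\tau_k}(\widehat e_{ik})\}_{k=1}^K,\qquad \widehat\Xi=\frac1n\sum_i\widehat\xi_i\widehat\xi_i^{\rm T},$$

$$\widehat H=\Omega+{\rm diag}\Big\{\frac{w_k}n\sum_i\psi'(\widehat e_{ik})\Big\}.$$

The reduced-rank estimator is

$$\widehat B_{\rm RR}=\mathop{\arg\min}_{{\rm rank}(C)\le r}\big\|\widehat\Sigma^{1/2}(\widehat B-C)\widehat H\widehat\Xi^{-1/2}\big\|_F.\tag{2.6}$$

This is a minimum-distance step of the kind used by Anderson (1951) and Cook and Ni (2005).

### 2.4 Computation and choice of the rank

Problem (2.5) is convex, and (2.6) is solved by one singular value decomposition. Neither needs a pilot estimator or an alternating search.

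Given a threshold $t_n>0$, let $\widehat r$ be the number of singular values of $\widehat B$ that exceed $t_n$. Let $\widehat{\mathcal S}$ be the span of the corresponding left singular vectors.

## 3. Theoretical Results

### 3.1 Regularity conditions

**C1.** $E\exp(c\|X\|^2)<\infty$ for some $c>0$.

**C2.** Model (1.1) and the linearity condition hold, with ${\rm var}(U)=I_d$. The law of $(U,Y)$ does not depend on $n$, although $p$, $\alpha$ and the law of $X$ may.

**C3.** The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $E\exp(v^{\rm T}X)\le\exp(L\|v\|^2)$ for all $v$, where $L$ does not depend on $n$.

**C4.** $X$ is normal. Given $U=u$, the response has a density $\pi(y\mid u)$ with respect to a $\sigma$-finite measure, and this density is continuously differentiable in $u$. The score $\zeta=\nabla_u\log\pi(Y\mid U)$ has finite information $J=E(\zeta\zeta^{\rm T})$.

The main theorem uses only C1. The response may be discrete and need not have any moments.

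### 3.2 Identification

We first record the inclusion, which follows from the argument of Li and Duan (1989). Let $P$ be the projection onto $\mathcal S$ that is orthogonal with respect to $\Sigma$.

**Proposition 1.** *The subspace $\mathcal S$ is the smallest stable subspace. In any convex linear fit, replacing a slope matrix $C$ by $PC$ does not increase the risk. Under (1.1) and the linearity condition, $\mathcal S\subseteq{\rm span}(\alpha)$.*

In particular, the slopes of any convex linear fit with a unique solution lie in $\mathcal S$. The converse is our main result. "Almost every" refers to Lebesgue measure.

**Theorem 1.** *Assume C1. Then (2.3) has a unique minimizer $(a,B)$, and the following hold.*

*(i) For a chain with $K\ge r(r+1)/2$, ${\rm span}(B)=\mathcal S$ for almost every tuning.*

*(ii) For a chain with $K\ge r$ whose tuning is drawn from a density, $(a_K,\beta_K)$ has a density on $\mathbb R\times\mathcal S$.*

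*(iii) For any $K$ and almost every $(\tau,w,\Omega)$, with $\Omega$ ranging over all positive definite matrices, ${\rm rank}(B)=\min(K,r)$. In particular, ${\rm span}(B)=\mathcal S$ when $K\ge r$.*

**Remark 1.** The exceptional set consists of tunings, not of models. We may start from $\tau_k=k/(K+1)$ and equal constants, and perturb them by an arbitrarily small continuous random amount. Part (i) then holds with probability one for each law satisfying C1.

**Corollary 1.** *Assume C1. A subspace $S$ contains $\mathcal S$ if and only if restricting the slopes to $S$ leaves the infimum of every risk (2.1) unchanged.*

This interprets the factors. If $B=DA$ is a rank factorization of the matrix in Theorem 1(i), then $D^{\rm T}X$ is a smallest set of linear features that can replace $X$ in every convex linear fit.

The next corollary shows that equality of $\mathcal S$ and the index space is typical along mixtures.

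**Corollary 2.** *Assume C1 and the linearity condition. Let $\Pi_0$ and $\Pi_1$ be conditional laws of $Y$ given $U$ in (1.1). If $r=d$ under $\Pi_1$, then $r=d$ under $(1-t)\Pi_0+t\Pi_1$ for all but finitely many $t\in[0,1]$.*

With normal covariates and $\Pi_1$ given by (1.2), every binary $d$-index model is therefore arbitrarily close to a binary model with $r=d$. SIR finds at most one direction in any of these models.

**Theorem 2.** *There is a response $Y$, with $X\sim N(0,I_5)$, for which $\mathcal S=\mathbb R^5$ and the following holds. In every scalar convex linear fit, each slope can be replaced by one with fifth coordinate zero without increasing the risk.*

In this model, separate fits with unique solutions miss the fifth covariate, whatever levels, convex losses and transformations of $Y$ are used. By Theorem 1, coupled fits recover it.

### 3.3 Estimation and rank determination

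Under C2, whether a tuning gives ${\rm span}(B)=\mathcal S$ depends only on the law of $(U,Y)$.

**Theorem 3.** *Assume C2 and C3, and fix $(\tau,w,\Omega)$ such that ${\rm span}(B)=\mathcal S$. Consider either of the following cases.*

*(a) $\eta=0$ and $\epsilon_n=(p/n)^{1/2}\to0$.*

*(b) $\alpha$ has at most $s$ nonzero rows, $p\to\infty$, $\epsilon_n=(s\log p/n)^{1/2}\to0$, and $\eta=C_0(\log p/n)^{1/2}$ for a sufficiently large constant $C_0$.*

*Then $\|\widehat B-B\|_F=O_p(\epsilon_n)$. If $t_n\to0$ and $t_n/\epsilon_n\to\infty$, then ${\rm pr}(\widehat r=r)\to1$, and the orthogonal projections onto $\widehat{\mathcal S}$ and $\mathcal S$ differ by $O_p(\epsilon_n)$ in Frobenius norm.*

These are the usual rates for least squares and the lasso in a linear model. The constants depend on the link and the tuning.

### 3.4 Efficiency under the rank constraint

Suppose that $r=d\ge1$ and $p>d$. Fix a length $m\ge d$, and draw the tunings of a sequence of chains of length $m$ independently from one density. Use the first $N$ chains, so that $K=Nm$ and $\Omega$ is block diagonal.

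Choose $\alpha_\perp$ so that $(\alpha,\alpha_\perp)^{\rm T}\Sigma(\alpha,\alpha_\perp)=I_p$, and put $X_\perp=\alpha_\perp^{\rm T}X$. Write the column space of $\widehat B_{\rm RR}$ as ${\rm span}(\alpha+\alpha_\perp\widehat\Gamma)$.

**Theorem 4.** *Assume C2 and C4, with $r=d$, $\eta=0$ and $p/n\to0$. For almost every sequence of tunings and each fixed $N\ge d$, the matrix $\widehat\Gamma$ is well defined with probability tending to one, and*

$$\widehat\Gamma=\frac1n\sum_{i=1}^nX_{\perp i}\,\zeta_N(U_i,Y_i)^{\rm T}J_N^{-1}+o_p\{(p/n)^{1/2}\}\tag{3.1}$$

*in Frobenius norm. Here $J_N=E(\zeta_N\zeta_N^{\rm T})$ is positive definite. As $N\to\infty$, $\zeta_N\to\zeta$ in mean square and $J_N$ increases to $J$.*

*In particular, $n^{1/2}{\rm vec}(\widehat\Gamma)\to N(0,J_N^{-1}\otimes I_{p-d})$ in distribution if $p$ is fixed. If $p\to\infty$, then $n\|\widehat\Gamma\|_F^2/p\to{\rm tr}(J_N^{-1})$ in probability.*

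**Remark 2.** If $\pi$ were known, the score for $\Gamma$ would be $X_\perp\zeta^{\rm T}$, and the Cramér–Rao bound would be $J^{-1}\otimes I_{p-d}$. The estimator thus approaches the bound for a known link, with $n\to\infty$ first and $N\to\infty$ second. No conditional density is estimated. Efficiency comes from a growing set of moments, as in Chamberlain (1987), and Theorem 1(ii) is what makes this set complete.

### 3.5 Directions outside the stable subspace

Fix a law of $(U,Y)$ with $U\sim N(0,I_d)$ and $q=d-r\ge1$. Rotate $U=(U_{(1)},U_{(2)})$ so that $U_{(1)}\in\mathbb R^r$ corresponds to $\mathcal S$. Let $X\sim N(0,I_p)$. Its first $r$ coordinates are $U_{(1)}$, and the others are denoted by $\widetilde X$.

For $1\le s\le p/(2d)$, form $q$ disjoint groups of coordinates of $\widetilde X$. Each group consists of $s$ blocks of size $b=\lfloor(p-r)/(qs)\rfloor$. Column $j$ of a random matrix $A$ has one entry $\pm s^{-1/2}$ in each block of group $j$, with independent uniform positions and signs, and is zero elsewhere.

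Under $P_1$, the matrix $A$ is drawn once and $U_{(2)}=A^{\rm T}\widetilde X$. Under $P_0$, $U_{(2)}$ is unobserved normal noise independent of $X$, so that $Y$ depends on $X$ only through $U_{(1)}$.

**Theorem 5.** *Suppose that $D\le n$, $n/p\to0$ and $nD/s^2\to0$. Then*

$$\sup_G\frac{|E_1G-E_0G|}{\{{\rm var}_0(G)\}^{1/2}}\to0.$$

*The supremum is over polynomials $G$ of degree at most $D$ in $\widetilde X_1,\ldots,\widetilde X_n$ with ${\rm var}_0(G)>0$. Their coefficients may be arbitrary square-integrable functions of $(Y_i,U_{(1)i})_{i\le n}$.*

**Remark 3.** When $s\log p\ll n\ll\min(p,s^2/D)$, program (2.5) recovers $\mathcal S$, while polynomials of degree $D$ cannot detect any further index. Bounds of this type are standard evidence of computational hardness, but not a proof of it. The calculation adapts those of Ding et al. (2024) and Damian et al. (2025).

## 4. Discussion

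For almost every tuning with enough levels, the rank of a coupled quantile regression is the number of linear features that convex linear prediction can use. Under (1.1) and the linearity condition, this number lies between the SIR dimension and $d$. Without the linearity condition, Theorem 1 still holds, but $\mathcal S$ may contain directions outside the index space.

The results have several limits. The slopes in (2.3) are penalized, so they identify a subspace and are not conditional quantile coefficients. We do not bound the smallest nonzero singular value of $B$, which may be very small when (2.2) has many stages. The results are therefore not uniform over links. Theorem 4 gives no rule for choosing $N$, and we have not studied finite-sample performance. A data-driven tuning that keeps the singular values of $B$ large would be useful, as would a smaller sufficient number of levels in Theorem 1(i).

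## Supplementary Material

Except in Section S4, we take $\Sigma=I_p$. This loses no generality, because stability and the fits with $\eta=0$ are equivariant under $X\mapsto\Sigma^{-1/2}X$, $\beta\mapsto\Sigma^{1/2}\beta$. With $P_S$ denoting orthogonal projection, $S$ is then stable exactly when $E(X\mid Y,P_SX)=P_SX$.

We often use the fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere. The letters $c$ and $C$, when used in bounds, denote positive constants.

### S1. Proof of Proposition 1, and three lemmas

**Proof of Proposition 1.** The sequence (2.2) stops at a stable subspace. If $S$ is stable and $S_j\subseteq S$, the tower property gives $E(X\mid Y,X_{S_j})\in S$, so $S_{j+1}\subseteq S$. Hence $\mathcal S\subseteq S$.

Since $E(C^{\rm T}X\mid Y,PX)=(PC)^{\rm T}X$, the risk inequality is the conditional Jensen inequality. Under (1.1) and linearity, $E(X\mid Y,U)=E(X\mid U)=P_{{\rm span}(\alpha)}X$. Thus ${\rm span}(\alpha)$ is stable. ∎

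**Lemma S1.** *Assume C1, and let $ER^2<\infty$. Then*

$$F(a,\beta)=E[R\,\Phi\{(a+\beta^{\rm T}X-Y)/h\}]$$

*is real analytic on $\mathbb R^{p+1}$. If $F$ vanishes on a subset of $\mathbb R\times S$ of positive Lebesgue measure in that space, then $E(R\mid Y,P_SX)=0$.*

**Proof.** For real $x$ and $y$, we have $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$. By C1 and the Cauchy–Schwarz inequality, the integrand has an integrable bound for all complex $(a,\beta)$ with sufficiently small imaginary part. Hence $F$ is holomorphic there.

Under the second hypothesis, $F=0$ on all of $\mathbb R\times S$. With an independent standard normal $Z_0$,

$$F(a,\beta)=E\{R\,I(Y+hZ_0-\beta^{\rm T}X\le a)\}.$$

For each $\beta\in S$, the signed measure with this distribution function is zero. Taking its Fourier transform and dividing by $e^{-h^2t^2/2}$ gives $E[R\exp\{it(Y-\beta^{\rm T}X)\}]=0$ for all $t$. The points $(t,-t\beta)$ are dense in $\mathbb R\times S$. Continuity and uniqueness of Fourier transforms complete the proof. ∎

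Let $a_\tau(\beta)$ be the unique root in $a$ of $E\psi_\tau(Y-a-\beta^{\rm T}X)=0$. It is the $\tau$th quantile of $Y+hZ_0-\beta^{\rm T}X$, so it ranges over $\mathbb R$ as $\tau$ ranges over $(0,1)$. The expected loss, minimized over $a$, is a convex function of $\beta$ with gradient

$$g_\tau(\beta)=-E[X\psi_\tau\{Y-a_\tau(\beta)-\beta^{\rm T}X\}].$$

**Lemma S2.** *Assume C1.*

*(a) The functions $a_\tau(\beta)$ and $g_\tau(\beta)$ are real analytic in $(\tau,\beta)$. The minimizer of (2.3) is unique and real analytic in $(\tau,w,\Omega)$, and its slopes lie in $\mathcal S$.*

*(b) If a subspace $S$ satisfies $g_\tau(S)\subseteq S$ for all $\tau$, then $S$ is stable.*

**Proof.** (a) Since $\psi'>0$, the first assertion follows from Lemma S1 and the analytic implicit function theorem. After the intercepts are minimized out, (2.3) is strongly convex in $B$. Its gradient is analytic and has a positive definite Jacobian. This gives existence, uniqueness and analyticity. Proposition 1 places the slopes in $\mathcal S$.

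(b) Let $v\perp S$ and $R=v^{\rm T}X$. Since $ER=0$, we have $F\{a_\tau(\beta),\beta\}=v^{\rm T}g_\tau(\beta)=0$ for all $\beta\in S$ and all $\tau$. Lemma S1 gives $E(v^{\rm T}X\mid Y,P_SX)=0$. ∎

The next lemma is the key step. It shows that a manifold tangent to the directions generated by the ridge penalty and the quantile losses contains $\mathcal S$ in every tangent space.

**Lemma S3.** *Assume C1. Let $\mathcal M$ be a nonempty smooth embedded submanifold of $\mathbb R^p$ without boundary, possibly a point, with tangent spaces $T_x$. Suppose that $x\in T_x$ and $g_\tau(x)\in T_x$ for all $x\in\mathcal M$ and all $\tau$. Then $\mathcal S\subseteq T_x$ for every $x\in\mathcal M$.*

**Proof.** Put $S=\bigcap_{x\in\mathcal M}T_x$, and fix $e\in S$ and $x\in\mathcal M$. The vector fields $y\mapsto y$ and $y\mapsto e$ are tangent to $\mathcal M$, so their flows preserve $\mathcal M$ locally. Hence, for $(v,t)$ near $(1,0)$, the map $y\mapsto vy+te$ sends a neighborhood of $x$ in $\mathcal M$ into $\mathcal M$. Its derivative is $vI_p$, and so $T_{vx+te}=T_x$. It follows that

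$$g_\tau(vx+te)\in T_x\tag{S.1}$$

for $(v,t)$ near $(1,0)$.

The left side of (S.1) is analytic in $(v,t)\in\mathbb R^2$, and $T_x$ is a fixed subspace. Thus (S.1) holds for all $(v,t)$. Taking $(v,t)=(0,1)$ gives $g_\tau(e)\in T_x$. Because $x$ was arbitrary, $g_\tau(e)\in S$. By Lemma S2(b), $S$ is stable, and therefore contains $\mathcal S$. ∎

### S2. Proofs of Theorem 1 and its corollaries

*Step 1: a recursion.* For $c\ge0$, let $\Psi(\tau,c,x)$ be the unique solution $\beta$ of $\beta+cg_\tau(\beta)=x$. It exists because $g_\tau$ is the gradient of a convex function. By the implicit function theorem, $\Psi$ is analytic, including at $c=0$. There, $\Psi=x$ and $\partial\Psi/\partial c=-g_\tau(x)$.

For $c_k>0$ and $\delta_k\in(0,1)$, define

$$x_0=0,\qquad x_k=\Psi(\tau_k,c_k,\delta_kx_{k-1}).\tag{S.2}$$

Let $\kappa_k$ be the largest rank, over all parameter values, of the derivative of $x_k$ with respect to $(c_j,\delta_j)_{j\le k}$. Put $\kappa_0=0$. We claim that

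$$\kappa_k\ge\min(k,r).\tag{S.3}$$

We use the dimension-raising argument of Krener (1974) from control theory. At a point where the rank is $\kappa_k$, select $\kappa_k$ of the coordinates $(c_j,\delta_j)$ on which the derivative is injective. Varying only these coordinates, in a small neighborhood, makes $x_k$ trace an embedded manifold $\mathcal M$ of dimension $\kappa_k$.

For $x\in\mathcal M$, the derivative of $(x,c,\delta)\mapsto\Psi(\tau,c,\delta x)$ at $(x,0,1)$ has range

$$T_x+{\rm span}\{x,g_\tau(x)\}.$$

Its rank is at least as large at nearby points with $c>0$ and $\delta<1$. Hence $\kappa_{k+1}\ge\kappa_k$. If equality holds, then $\mathcal M$ satisfies the hypotheses of Lemma S3, and so $\kappa_k\ge r$. This proves (S.3).

*Step 2: chains reproduce the recursion.* For $\varepsilon>0$, take $w_k=\varepsilon^kc_k$ and $\lambda_1=\varepsilon$. For $k\ge2$, take $\lambda_k=\varepsilon^k(1-\delta_k)$ and $\mu_k=\varepsilon^k\delta_k$. After division by $\varepsilon^k$, the first-order conditions of the chain are

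$$c_kg_{\tau_k}(\beta_k)+\beta_k-\delta_k\beta_{k-1}+\varepsilon\delta_{k+1}(\beta_k-\beta_{k+1})=0,\qquad k=1,\ldots,K.$$

Here $\beta_0=0$, and the last term is absent for $k=K$.

At $\varepsilon=0$, these equations are (S.2). Their Jacobian in $B$ is then block triangular, with positive definite diagonal blocks $I_p+c_k\nabla g_{\tau_k}$. The solution therefore extends analytically to small $\varepsilon$, jointly with the other parameters. For $\varepsilon>0$, it is the unique minimizer of (2.3).

By (S.3) and the chain rule, there is consequently a tuning at which

$${\rm rank}\{\partial\beta_K/\partial(w,\lambda,\mu)\}\ge\min(K,r).\tag{S.4}$$

The minors of this derivative are analytic on the connected set of tunings. Thus (S.4) holds for almost every tuning.

*Step 3: part (ii).* For $K\ge r$, (S.4) shows that the map from the tuning to $(\tau_K,\beta_K)\in(0,1)\times\mathcal S$ is a submersion almost everywhere. Such a map sends a law with a density to a law with a density. Finally, $(\tau,\beta)\mapsto(a_\tau(\beta),\beta)$ is a diffeomorphism from $(0,1)\times\mathcal S$ onto $\mathbb R\times\mathcal S$.

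*Step 4: part (i).* Setting suitable $\mu_k$ to zero splits the chain into separate chains of lengths $1,2,\ldots,r$ and a remainder. The matrix $\Omega$ stays positive definite.

By (S.4), the possible last slopes of the $j$th chain include a manifold of dimension $j$. One of them lies outside the span of the last slopes chosen for the first $j-1$ chains. Choosing successively gives ${\rm rank}(B)=r$. By continuity, this remains true when the zero values of $\mu_k$ are made small and positive. Some $r\times r$ minor of $B$ is therefore nonzero almost everywhere. Since ${\rm span}(B)\subseteq\mathcal S$, part (i) follows.

*Step 5: part (iii).* Suppose that a fit with $k<r$ levels has a slope matrix $B_k$ of rank $k$. We allow $k=0$. The space $S={\rm span}(B_k)$ is not stable. By Lemma S2(b), there are $\tau$ and $x=B_k\gamma$ with $g_\tau(x)\notin S$. Then $\Psi(\tau,c,x)\notin S$ for small $c>0$.

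Add the level $\tau$ with weight $\varepsilon c$, and add the penalty

$$\frac\varepsilon2\Big\|\beta_{k+1}-\sum_{j\le k}\gamma_j\beta_j\Big\|^2.$$

The enlarged $\Omega$ is positive definite. Divide the last first-order condition by $\varepsilon$. As in Step 2, the Jacobian at $\varepsilon=0$ is block triangular and invertible. The slope matrix therefore tends to $(B_k,\Psi(\tau,c,x))$ as $\varepsilon\to0$, and has rank $k+1$ for small $\varepsilon$.

By induction, adding uncoupled levels if $K>r$, the rank $\min(K,r)$ is attained. Analyticity gives this rank almost everywhere. ∎

**Proof of Corollary 1.** Sufficiency is Proposition 1. For necessity, use a chain with ${\rm span}(B)=\mathcal S$. Its criterion is strongly convex after the intercepts are minimized out. The restricted infimum is therefore attained, and it equals the unrestricted one only if ${\rm span}(B)\subseteq S$. ∎

**Proof of Corollary 2.** Choose a tuning for which $B$ has a nonzero $d\times d$ minor at $t=1$. The first-order conditions in $(a,B)$ are analytic, are affine in $t$, and have a positive definite Jacobian for every $t\in[0,1]$. The minor is thus analytic on a neighborhood of $[0,1]$, and has finitely many zeros in $[0,1]$. At all other $t$, Proposition 1 gives $d\le r\le d$. ∎

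### S3. Proof of Theorem 2

Write $X=(W,V,T)$, with $W,V\in\mathbb R^2$. Let $I$ be uniform on $\{1,2,3,4\}$ and independent of $X$. Put $Y=I\,{\rm sgn}(\chi_I)$, where

$$\chi_1=W_1,\qquad\chi_2=W_2,\qquad\chi_3=W^{\rm T}V,\qquad\chi_4=T\det(W,V).$$

Let $c_0=(2/\pi)^{1/2}$. For $j=1,2$, the vector $E(X\mid Y=\pm j)$ is $\pm c_0$ times the $j$th coordinate vector. For $j=3,4$, it is zero. Thus $S_1$ consists of the $W$ directions.

Next, $E(V\mid Y=3,W)=c_0W/\|W\|$ and $E(T\mid Y=3,W)=0$. Hence $\mathcal S$ also contains the $V$ directions. The span of these four directions is not stable, because

$$E(T\mid Y=4,W,V)=c_0\,{\rm sgn}\det(W,V).$$

Therefore $\mathcal S=\mathbb R^5$.

Now take any slope $\beta=(b_W,b_V,b_T)$. Choose an orthonormal basis $(e,e')$ of $\mathbb R^2$ with $b_W$ proportional to $e$. Denote the coordinates of $W$ and $V$ in this basis by $W_e,W_{e'},V_e,V_{e'}$. We claim that

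$$E\{(V_{e'},T)\mid Y,W_e,V_e\}=0.$$

Given $I=1$ or $I=2$, the pair $(V_{e'},T)$ is independent of the conditioning variables. Given $I=3$ or $I=4$, reversing the signs of $(W_{e'},V_{e'},T)$ preserves the law of $X$ and leaves $(Y,W_e,V_e)$ unchanged. Since $I=|Y|$, the claim follows.

Hence $E(\beta^{\rm T}X\mid Y,W_e,V_e)=\beta'^{\rm T}X$, where $\beta'=(b_W,ee^{\rm T}b_V,0)$. Jensen's inequality completes the proof. ∎

### S4. Proof of Theorem 3

By Proposition 1, $B=\alpha M$, where $M$ is the slope matrix of (2.3) for $(U,Y)$. Also, $\Sigma^{-1}E(X\mid Y,U)=\alpha U$. The subspaces (2.2) for $X$ are therefore the images under $\alpha$ of those for $U$. In particular, $M$ and $r$ do not depend on $n$. By C3, the nonzero singular values of $B$ are bounded away from zero.

Put $e_k=Y-a_k-X^{\rm T}\beta_k$ and

$$\xi=\Omega B^{\rm T}X-\{w_k\psi_{\tau_k}(e_k)\}_{k=1}^K.$$

This is a fixed sub-Gaussian function of $(U,Y)$. The population first-order conditions give

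$$E\xi=0,\qquad E(X\xi^{\rm T})=0.\tag{S.5}$$

Let $Q_n$ be the first two terms of (2.5), minimized over the intercepts. With $\omega$ the smallest eigenvalue of $\Omega$, convexity gives, for every $\Delta$,

$$Q_n(B+\Delta)\ge Q_n(B)+\langle\nabla Q_n(B),\Delta\rangle+\frac\omega2{\rm tr}(\Delta^{\rm T}\widehat\Sigma\Delta).\tag{S.6}$$

The minimizing intercepts at $B$ are smooth one-dimensional M-estimators for fixed laws, so they differ from $a$ by $O_p(n^{-1/2})$. Likewise, $B^{\rm T}\bar X=O_p(n^{-1/2})$. Since $\psi_\tau$ is Lipschitz,

$$\nabla Q_n(B)=\frac1n\sum_iX_i\xi_i^{\rm T}+\frac1n\sum_iX_iv_i^{\rm T},\qquad\max_i\|v_i\|=O_p(n^{-1/2}).\tag{S.7}$$

In what follows, $\Delta=\widehat B-B$.

*Case (a).* We have $\|\widehat\Sigma-\Sigma\|=O_p(\epsilon_n)$ in operator norm (Vershynin; 2018, Chapter 4). By (S.5), the first term of (S.7) has Frobenius norm $O_p(\epsilon_n)$. The second has norm $O_p(n^{-1/2})$. Inequality (S.6) now gives $\|\Delta\|_F=O_p(\epsilon_n)$.

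*Case (b).* The entries of $X\xi^{\rm T}$ are centered and uniformly subexponential, and $\max_jn^{-1}\sum_i|X_{ij}|=O_p(1)$. By Bernstein's inequality, every row of (S.7) has norm at most $\eta/2$ with probability tending to one, if $C_0$ is large.

Let $\mathcal T$ be the set of nonzero rows of $\alpha$. Comparing (2.5) at $\widehat B$ and $B$ gives

$$\omega\,{\rm tr}(\Delta^{\rm T}\widehat\Sigma\Delta)\le3\eta\|\Delta_{\mathcal T}\|_{2,1}-\eta\|\Delta_{\mathcal T^c}\|_{2,1}.$$

In particular, $\|\Delta\|_{2,1}\le4s^{1/2}\|\Delta\|_F$.

Under C3 and $\log p=o(n)$, with probability tending to one,

$$v^{\rm T}\widehat\Sigma v\ge c\|v\|^2-C\frac{\log p}n\|v\|_1^2\quad\text{for all }v.$$

For the uncentered covariance, this is the lower restricted eigenvalue bound of Loh and Wainwright (2012). Centering subtracts at most $\|\bar X\|_\infty^2\|v\|_1^2$, which is absorbed by the last term. Applying the bound to each column of $\Delta$ yields $c\|\Delta\|_F^2\le\eta s^{1/2}\|\Delta\|_F$, as required.

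In both cases, the assertions about $\widehat r$ and $\widehat{\mathcal S}$ follow from the Weyl and Wedin perturbation inequalities. ∎

### S5. Proof of Theorem 4

We keep the notation of Section S4, with $\Sigma=I_p$ and $\epsilon_n=(p/n)^{1/2}$. Let $m_k$ be the columns of $M$, and put

$$\Xi=E(\xi\xi^{\rm T}),\qquad H=\Omega+{\rm diag}\{w_kE\psi'(e_k)\}.$$

By Theorem 1(ii), the last slopes of the chains are independent and have densities on $\mathcal S$. Hence $M$ has rank $d$ almost surely when $N\ge d$.

*Step 1: $\Xi$ is nonsingular.* The analytic functions $\|m_k\|^2$ and $\|m_k\|^2-\|m_l\|^2$, $l\ne k$, of the tunings are not identically zero. To see this, let all couplings tend to zero, choose $\tau_k$ with $g_{\tau_k}(0)\ne0$, and let $w_l\to0$. Such a level exists by Lemma S2(b), since $r\ge1$. In the limit, $m_k\ne0$ and $m_l=0$. Thus the $m_k$ almost surely have distinct nonzero norms.

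Suppose that $\gamma^{\rm T}\xi=0$ almost surely. Since $U$ is normal and $\psi_\tau$ is bounded, the linear part of $\gamma^{\rm T}\xi$ vanishes. By Fubini's theorem and continuity of $\pi$, there is then a value $y$ for which

$$\sum_k\gamma_kw_k\psi_{\tau_k}(y-a_k-m_k^{\rm T}u)=0$$

on a nonempty open set of $u$. By analyticity, this holds for all $u$.

Differentiate along a line $u=tu_0$ for which the numbers $|m_k^{\rm T}u_0|$ are distinct and nonzero. We obtain a vanishing combination of Gaussian functions of $t$ with distinct widths. Comparing their tails gives $\gamma=0$.

*Step 2: the projected score.* Suppose that $\varphi(y,u)$ is continuously differentiable in $u$, and that $\varphi$ and $\nabla_u\varphi$ are square integrable under the law of $(Y,U)$. Integration by parts gives

$$E\nabla_u\varphi=E\{(U-\zeta)\varphi\}.$$

There is no boundary term, because the product of $\varphi$ and the joint density is integrable together with its $u$-gradient.

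Taking $\varphi=1$ and $\varphi=u_j$ shows that $E\zeta=0$ and $E(\zeta U^{\rm T})=0$. Taking $\varphi=\xi_k$ and using (S.5) gives $MH=-E(\zeta\xi^{\rm T})$. The projection of $\zeta$ onto the span of the components of $\xi$ is therefore

$$\zeta_N=-MH\Xi^{-1}\xi,\qquad\text{with}\quad J_N=MH\Xi^{-1}HM^{\rm T}.\tag{S.8}$$

The matrix $J_N$ is positive definite, because $M$ has rank $d$.

These spans increase with $N$, since different chains do not interact. Let $R$ be a component of $\zeta$ minus its projection onto the closure of their union. Then $R$ is orthogonal to $1$, to $U$ and to every $\xi_k$. The function $F$ of Lemma S1 consequently vanishes at the last pair $(a_k,\beta_k)$ of every chain.

By Theorem 1(ii), these pairs are independent draws from a density on $\mathbb R\times\mathcal S$. Almost surely they are dense in its support, which has positive measure. By continuity, $F$ vanishes on that support, so $E(R\mid Y,U)=0$. As $R$ is a function of $(Y,U)$, it is zero. This proves that $\zeta_N\to\zeta$ and $J_N\uparrow J$.

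*Step 3: expansion of $\widehat B$.* Theorem 3(a) gives $\|\Delta\|_F=O_p(\epsilon_n)$. The intercept equations and the Lipschitz property of $\psi_\tau$ then give

$$n^{-1}\sum_i\psi_{\tau_k}(e_{ik}-\widehat a_k+a_k)=O_p(\epsilon_n).$$

Since $\psi'$ is positive and continuous, $\widehat a-a=O_p(\epsilon_n)$. It follows that $\widehat H\to H$ and $\widehat\Xi\to\Xi$ in probability.

Put $t_{ik}=\widehat a_k-a_k+X_i^{\rm T}\Delta_k$ and $\Lambda_i={\rm diag}\{w_k\psi'(e_{ik})\}$. Taylor expansion gives

$$\widehat\xi_i=\xi_i+(\Omega+\Lambda_i)\Delta^{\rm T}X_i+\Lambda_i(\widehat a-a)-\Omega\widehat B^{\rm T}\bar X+R_i,\tag{S.9}$$

where $|R_{ik}|\le C\min(t_{ik}^2,|t_{ik}|)$.

For each $k$, we have $n^{-1}\sum_it_{ik}^2=O_p(\epsilon_n^2)$. The set $\mathcal I=\{i:|t_{ik}|>\epsilon_n^{1/2}\}$ therefore has size $O_p(n\epsilon_n)=o_p(n)$. Let $Z$ be the matrix with rows $(1,X_i^{\rm T})$. The Gaussian operator norm bound and a union bound show that, with probability tending to one, every submatrix formed from $j$ rows of $Z$ has squared norm at most $C\{p+j\log(en/j)\}$. Hence $\|Z_{\mathcal I}\|^2=o_p(n)$, and

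$$\frac1n\sum_iR_{ik}^2\le\frac{C\epsilon_n}n\sum_it_{ik}^2+\frac Cn\sum_{i\in\mathcal I}t_{ik}^2=o_p(\epsilon_n^2).$$

Since $\|Z\|=O_p(n^{1/2})$, we obtain $n^{-1}\sum_iX_{\perp i}R_i^{\rm T}=o_p(\epsilon_n)$.

The vector $X_\perp$ is standard normal and independent of $(U,Y)$. For any fixed bounded function $b(U,Y)$, Bernstein's inequality and a net argument give

$$\Big\|\frac1n\sum_ib_iX_{\perp i}X_i^{\rm T}-(Eb)\alpha_\perp^{\rm T}\Big\|+\Big\|\frac1n\sum_ib_iX_{\perp i}\Big\|=O_p(\epsilon_n).$$

The sample first-order conditions imply $\sum_iX_{\perp i}\widehat\xi_i^{\rm T}=0$. Substituting (S.9), and using $\alpha_\perp^{\rm T}B=0$ and $\|\bar X\|=O_p(\epsilon_n)$, we find

$$\alpha_\perp^{\rm T}\widehat BH=-\frac1n\sum_iX_{\perp i}\xi_i^{\rm T}+o_p(\epsilon_n).\tag{S.10}$$

*Step 4: the reduced-rank step.* Let $F_0=MH\Xi^{-1/2}$, so that $F_0F_0^{\rm T}=J_N$. Let $\widehat O$ be the projection onto the span of the leading $d$ right singular vectors of $\widehat\Sigma^{1/2}\widehat B\widehat H\widehat\Xi^{-1/2}$. The Gram matrix of this product converges in probability to $F_0^{\rm T}F_0$, which has rank $d$. Hence $\widehat OF_0^{\rm T}=F_0^{\rm T}+o_p(1)$.

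By the Eckart–Young theorem, the columns of $\widehat A=\widehat B\widehat H\widehat\Xi^{-1/2}\widehat OF_0^{\rm T}$ lie in the column space of $\widehat B_{\rm RR}$. Moreover,

$$\alpha^{\rm T}\widehat A=J_N+o_p(1),\qquad\alpha_\perp^{\rm T}\widehat A=\alpha_\perp^{\rm T}\widehat BH\Xi^{-1}HM^{\rm T}+o_p(\epsilon_n).$$

With probability tending to one, $\widehat A$ is thus a basis of that space, and $\widehat\Gamma=\alpha_\perp^{\rm T}\widehat A(\alpha^{\rm T}\widehat A)^{-1}$. Equations (S.8) and (S.10) give (3.1).

Given $(U_i,Y_i)_{i\le n}$, the rows of the leading term in (3.1) are independent and centered normal, with common covariance $n^{-1}\{J_N^{-1}+o_p(1)\}$. The last two assertions of the theorem follow. ∎

### S6. Proof of Theorem 5

Put $\widetilde Y=(Y,U_{(1)})$. Its law is the same under $P_0$ and under $P_1$ given any $A$. Let $h_\nu$ denote the orthonormal Hermite polynomials, and put $z_\nu=E\{h_\nu(U_{(2)})\mid\widetilde Y\}$. Then $Ez_\nu^2\le1$. Stability of $\mathcal S$ gives $z_\nu=0$ when $|\nu|=1$.

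Let $A'$ be an independent copy of $A$. Because the groups are disjoint, $A^{\rm T}A'={\rm diag}(\varrho_1,\ldots,\varrho_q)$, and

$$E\{h_\nu(A^{\rm T}\widetilde X)h_{\nu'}(A'^{\rm T}\widetilde X)\mid A,A'\}=I(\nu=\nu')\prod_j\varrho_j^{\nu_j}.$$

Write $E_A$ for expectation under $P_1$ given $A$. For a multi-index $\gamma$ of degree $k$, conditioning first on $A^{\rm T}\widetilde X$ gives

$$E_A\{h_\gamma(\widetilde X)\mid\widetilde Y\}=\sum_{|\nu|=k}\langle h_\gamma,h_\nu(A^{\rm T}\cdot)\rangle z_\nu,$$

where the inner product is that of the standard normal law. By Parseval's identity,

$$\theta_k:=E\sum_{|\gamma|=k}E_A(h_\gamma\mid\widetilde Y)E_{A'}(h_\gamma\mid\widetilde Y)=\sum_{|\nu|=k}Ez_\nu^2\prod_j\varrho_j^{\nu_j},$$

with the outer expectation taken over $\widetilde Y$. Thus $\theta_0=1$, $\theta_1=0$ and $|\theta_k|\le\varrho^k$, where $\varrho=\sum_j|\varrho_j|$.

Expand $G$ in products of Hermite polynomials of $\widetilde X_1,\ldots,\widetilde X_n$. The term of degree zero has the same mean under both laws. The Cauchy–Schwarz inequality applied to the other terms gives

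$$\frac{(E_1G-E_0G)^2}{{\rm var}_0(G)}\le E_{A,A'}\sum_{1\le k_1+\cdots+k_n\le D}\prod_{i=1}^n\theta_{k_i}\le\sum_{l=2}^DN_l\,E\varrho^l.$$

Here $N_l$ counts the sequences $(k_1,\ldots,k_n)$ that sum to $l$ and have no entry equal to one. It is the coefficient of $x^l$ in $\{1+x^2/(1-x)\}^n$. Evaluating this series at $x=\{l/(4n)\}^{1/2}\le1/2$ yields $N_l\le(4en/l)^{l/2}$.

Each $s\varrho_j$ is a sum of $s$ independent variables that equal $1$ and $-1$ with probability $1/(2b)$ each, and are otherwise zero. Bernstein's inequality and $sb\ge cp$ give

$$(E\varrho^l)^{1/l}\le C\{(l/p)^{1/2}+l/s\}.$$

The preceding sum is therefore at most

$$\sum_{l\ge2}\Big\{C\Big(\frac np+\frac{nD}{s^2}\Big)\Big\}^{l/2},$$

which tends to zero. ∎
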